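# Logarithmic-delay MaxWeight Scheduling for SCFDMA Uplinks with I.I.D. Channels: A Braess Paradox

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state queue-lengths of the MaxWeight scheduler are studied for an uplink with $n$ users and $n$ sub-bands, in which each user may occupy at most $c$ blocks of consecutive sub-bands. The channel rates are i.i.d., bounded and non-constant. The arrivals are i.i.d. with support $\{0,\dots,M\}$, and the peak channel rate lies strictly between their mean and $M$. With fixed-priority tie-breaking, the expected average and maximum queue-lengths are shown to be $\Theta(c\log(en/c))$ for all $1\le c\le n$. With arbitrary tie-breaking, they are $\Theta(\log n)$ for single-carrier FDMA ($c=1$) and $\Omega(\sqrt n)$ for OFDMA ($c=n$).

In this model, therefore, the constraint that makes MaxWeight NP-hard in the worst case also reduces its delay from polynomial to logarithmic.

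**Keywords:** MaxWeight, single-carrier FDMA, clustered allocation, Braess paradox

## I. Introduction

An uplink scheduler divides a frequency band among users in every timeslot. Under OFDMA, a user may receive any set of sub-bands. Under single-carrier FDMA (SCFDMA), that set must be an interval. Clustered SCFDMA lies between the two and allows up to $c$ intervals per user.

Bodas and Sadiq [1] proved that the MaxWeight allocation problem is NP-complete under the single-carrier constraint, and presented this as evidence for relaxing the constraint. They then analyzed a different scheduler, Batch-and-allocate, for i.i.d. arrivals and channels. We ask what lies between these two parts of their work: *how long are the queues under MaxWeight itself, and do they shrink when the constraint is relaxed?*

We work in their i.i.d. model, with non-constant channels and a fixed load below capacity. Relaxing the constraint turns out to make the queues longer. If ties are broken by a fixed priority, the queue-lengths are of order $c\log(en/c)$, which grows from $\log n$ at $c=1$ to $n$ at $c=n$ (Theorems 1 and 3). Better tie-breaking cannot remove the effect. Every rule gives order $\log n$ under SCFDMA, and every rule gives at least order $\sqrt n$ under OFDMA (Theorems 2 and 3).

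The mechanism is as follows. Under OFDMA, the few longest queues collect all their good sub-bands, and the other users wait. Under SCFDMA, a user who takes a wide block must also take the bad sub-bands inside it. Peak-rate runs have length $O(\log n)$, so maximizing the weight forces the scheduler to share the band among many users. Two possibilities must be excluded to turn this into a proof. A few very long queues might take the band despite their bad sub-bands. In the other direction, large ties might let the scheduler serve many more users than the channel forces it to.

Two conclusions follow for this model. (i) Enlarging the set of feasible allocations can raise the delay of MaxWeight from logarithmic to polynomial. (ii) Even under SCFDMA, MaxWeight has a zero small-buffer rate function, so it does not match the guarantee of Batch-and-allocate.

## II. Related Work

MaxWeight and its throughput optimality are due to Tassiulas and Ephremides [2]. In our model, the classical quadratic drift argument bounds the average queue-length by $O(n)$ for every $c$. Neely [3] improved the analogous linear bound to $O(1)$ for a single server with ON-OFF channels.

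The closest results concern the multi-channel downlink, which has no contiguity constraint. Bodas, Shakkottai, Ying and Srikant [4] showed that MaxWeight can have a zero rate function there. Ji et al. [5], [6] made the corresponding observation for delay-based weights. The explanation, that too few queues are served per timeslot, comes from these works. Their remedy is to change the scheduler, whereas we keep the scheduler and vary the feasible set. Our case $c=n$ with fixed priorities is an elementary quantitative form of their observation. We know of no earlier sublinear bound for single-carrier MaxWeight, or of results on its delay as a function of $c$.

Liu, Tan and Xu [7] give finite-time lower bounds for MaxWeight on specially constructed scheduling sets. Braess-type paradoxes are known for selfish routing in queueing networks [8] and for equilibria of wireless games [9]. Here a single controller optimizes exactly in each timeslot.

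We use the standard method of setting stationary drifts to zero (see [10]). The logarithmic length of good runs is the Erdős–Rényi phenomenon [11].

## III. System Model

There are $n$ queues (users) and $n$ linearly ordered servers (sub-bands). Logarithms are natural.

**Arrival and channel processes:** All the following variables are independent across queues, servers and timeslots.

1. Queue $i$ receives $A_i(t)$ packets, where $\mathbb P(A_i(t)=a)=p_a>0$ for $0\le a\le M$ and $\sum_ap_a=1$. The mean is $\lambda$.
2. Server $j$ offers queue $i$ a rate $X_{ij}(t)\in\{0,\dots,K\}$. The rates have a common law, with mean $\nu$ and with $q=\mathbb P(X_{ij}(t)=K)\in(0,1)$.
3. $\lambda<K<M$.

The condition $K<M$ is also imposed in [1], and the load condition there implies $\lambda<K$.

An *allocation* gives each server to at most one queue. A *cluster* is a maximal interval of servers given to one queue, and each queue may have at most $c$ clusters. Let $\mu_i$ be the sum of $X_{ij}$ over the servers of queue $i$. We say that queue $i$ is *full* on an interval if $X_{ij}=K$ throughout it.

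| Symbol | Meaning, within one timeslot |
|---|---|
| $Q_i$ | length of queue $i$ before arrivals |
| $W_i=Q_i+A_i$ | length after arrivals |
| $Q_i'=(W_i-\mu_i)^+$ | length after service |
| $\bar Q,\ \hat Q$ | average and maximum of the $Q_i$ |
| $w$ | $\max_i W_i$ |
| $\ell$ | $c\log(en/c)$, which lies in $[\log(en),n]$ |

**Definition 1 (MaxWeight).** In each timeslot, MaxWeight selects an allocation that maximizes the weight $\sum_iW_i\mu_i$. A *tie-breaking rule* chooses among the maximizers as a fixed, possibly randomized, function of the current $Q,A,X$. A *fixed-priority* rule chooses a maximizer with the largest value of $\sum_i(n+1-i)\mu_i$.

For $c=1$, this weight is the objective shown to be hard in [1].

Positive constants such as $C$ and $\gamma$ depend only on the arrival and channel laws and on explicitly fixed parameters. Unnumbered constants may change from line to line. Every $o(1)$ term and every threshold for "$n$ large" is uniform in $c$, the tie-breaking rule and the queue-lengths.

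**Lemma 1.** For $n$ large, the queue-length chain has a stationary distribution, and $\mathbb E\hat Q<\infty$ under each such distribution. In stationarity, every coordinatewise nondecreasing $f\ge0$ satisfies
$$\mathbb E[f(W)-f(Q')]=\mathbb E[f(W)-f(Q)]\tag{1}$$
whenever the right side is finite.

*Proof:* Given in Appendix A.

From now on, $Q$ has an arbitrary stationary distribution. By Little's law, the mean packet delay is $\mathbb E\bar Q/\lambda$.

## IV. Lower Bounds on the Queue-lengths

We first note that the queues must be long if few of them are served at a time.

**Lemma 2.** Suppose that a random set $B$ of at most $m$ queues satisfies $\mathbb E\sum_{i\notin B}(W_i-Q_i')\le\lambda n/2$. Then
$$\mathbb E\bar Q\ge\frac{\lambda n}{8m}-\frac{M^2}{2\lambda},\qquad \mathbb P\Big(\hat Q>\frac{\lambda n}{4m}-M\Big)\ge\frac{\lambda}{4K}.$$

*Proof:* Given in Appendix B.

The next lemma limits how far down the ranking an optimal allocation reaches. It holds however small the differences between the weights are. Its proof rotates clusters among heavy queues so as to free one cluster at no loss of weight.

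**Lemma 3.** There is a constant $C_0$ such that the following holds for $n$ large. Fix real weights $V_i\ge0$ and an integer $k$ with $C_0n/\ell\le k\le n$. Call a queue *light* if its weight is strictly below the $k$-th largest weight. Let $\Lambda$ be the largest total number of servers held by light queues in any allocation maximizing $\sum_iV_i\mu_i$. Then:

(a) $\mathbb E\Lambda\le\lambda n/(2K)$.

(b) If $k\ge\sqrt n$, then $\mathbb P(\Lambda>0)\le1/n$.

*Proof:* Given in Appendix C.

**Theorem 1.** In the model of Section III, for $n$ large and all $1\le c\le n$, fixed-priority MaxWeight satisfies
$$\mathbb E\bar Q\ge\gamma\, c\log(en/c).$$

*Proof:* Given in Appendix D.

A general rule could spread the band over a large group of tied queues. We show that such groups are rare in stationarity, using a concave function of the histogram of queue-lengths. Arrivals spread a large group at the top of the histogram over several levels, while service can remove only one of these levels.

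**Lemma 4.** Let $k=\lceil\max(C_0n/\ell,\sqrt n)\rceil$. Let $L$ be the $k$-th largest of the $W_i$, and let $S=|\{i:W_i=L\}|$. For $n$ large and any tie-breaking rule,
$$\mathbb E\log(1+S/k)\le C.$$

*Proof:* Given in Appendix E.

**Theorem 2.** In the model of Section III, for $n$ large, all $1\le c\le n$ and any tie-breaking rule,
$$\mathbb E\bar Q\ge\gamma\min(\ell,\sqrt n),\qquad \mathbb P\big(\hat Q>\gamma\min(\ell,\sqrt n)\big)\ge\frac{\lambda}{4K}.$$

*Proof:* Given in Appendix F.

In particular, the rate function $\liminf_n-\frac1n\log\mathbb P(\hat Q>b)$ studied in [1] is zero for every fixed $b$.

## V. The Matching Upper Bound

No allocation has weight above $Knw$. Our aim is to show that MaxWeight usually comes close to this value when $w$ is large.

**Definition 2 (Efficient timeslot).** Fix $0<\delta\le(K-\nu)/(2K)$. A timeslot is *efficient* if the maximum weight is at least $(1-\delta)Knw$.

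In an efficient timeslot, nearly all servers run at the peak rate and serve nearly-longest queues. The next two lemmas will show that an inefficient timeslot sharply reduces the longest queues. In both, $W$ is fixed with $w>0$, and only the channel is random.

**Lemma 5.** Fix $D,\beta>0$. There is a constant $C_1$ with the following property. Fix a nonempty set $F\subseteq\{i:W_i\ge(1-\delta/4)w\}$ and an integer $u$ with
$$\max\big(\beta\log n,\ C_1\log(4|F|)\big)\le u\le\log^2n.$$
With probability $1-o(1)$, either the timeslot is efficient, or every MaxWeight allocation has $\mu_i<D$ for fewer than $u$ members of $F$.

*Proof:* Given in Appendix G.

**Lemma 6.** For each $\eta\in(0,1)$ there is $\gamma_1>0$ such that, with probability $1-o(1)$, every MaxWeight allocation satisfies
$$\sum_{i:\,W_i>(1-\eta)w}\mu_i\ge\gamma_1\log n.$$

*Proof:* Given in Appendix H.

Arrivals add at most $M$ packets to a queue, so sharp reductions cannot be frequent.

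**Lemma 7.** For each $\epsilon>0$ and $n$ large,
$$\mathbb E\big[w\,\mathbf 1\{\text{the timeslot is inefficient}\}\big]\le\epsilon\,\mathbb Ew+\log n.$$

*Proof:* Given in Appendix I.

With high probability, a queue can hold only $O(\ell)$ servers at nearly the peak rate. Efficient timeslots therefore divide most of the band into pieces of size $O(\ell)$, which leads to the following bound.

**Theorem 3.** In the model of Section III, for $n$ large, all $1\le c\le n$ and any tie-breaking rule,
$$\mathbb E\hat Q\le C\,c\log(en/c).$$

*Proof:* Given in Appendix J.

The table collects Theorems 1–3. Each entry applies to $\mathbb E\bar Q$, to $\mathbb E\hat Q$ and to the mean delay.

| Clusters per user | Fixed priority | Any tie-breaking rule |
|---|---|---|
| $c=1$ (SCFDMA) | $\Theta(\log n)$ | $\Theta(\log n)$ |
| $c\le\sqrt n/\log n$ | $\Theta(c\log n)$ | $\Theta(c\log n)$ |
| $c>\sqrt n/\log n$ | $\Theta(c\log(en/c))$ | $\Omega(\sqrt n)$ and $O(c\log(en/c))$ |
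| $c=n$ (OFDMA) | $\Theta(n)$ | $\Omega(\sqrt n)$ and $O(n)$ |

## VI. Extensions

**Unequal arrival rates:** Theorem 3 does not need symmetric traffic. Keep the independence assumptions, but let queue $i$ have any arrival law on $\{0,\dots,M\}$, with mean $\lambda_i$. Assume that $\sum_i\lambda_i\le\lambda n$ for a fixed $\lambda\in(0,K)$.

Appendices G–J use the arrivals only through $A_i\le M$ and $\sum_i\lambda_iQ_i\le\lambda nw$. It therefore suffices to recover the negative drift behind Lemma 1.

Put $m=\lceil M/\lambda\rceil$ and $r=\lfloor n/m\rfloor$, and let $T_r$ be the sum of the $r$ largest $Q_i$. With probability $1-o(1)$, these $r$ queues can be matched to $r$ fixed disjoint intervals of length $m$ on which they are full [12]. The expected maximum weight is thus at least $(1-o(1))KmT_r$. On the other hand, $\lambda_i\le m\lambda$ and $\sum_i\lambda_i\le m\lambda(r+1)$ give
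$$\sum_i\lambda_iQ_i\le m\lambda T_{r+1}\le m\lambda(1+1/r)T_r.$$
Since $\lambda<K$ and $T_r\ge\hat Q$, the argument of Appendix A applies.

## VII. Conclusions

For the i.i.d. uplink of Section III, we determined the order of the delay of fixed-priority MaxWeight for every cluster limit. Under any tie-breaking rule, the delay is logarithmic with the single-carrier constraint and polynomial without it. A system that relaxes the constraint should therefore also reconsider its scheduling rule.

The results are asymptotic and use independence across sub-bands. We have not determined the best order achievable by tie-breaking under OFDMA, which lies between $\sqrt n$ and $n$.

## Appendix A: Proof of Lemma 1

The bipartite graph of pairs with $X_{ij}=K$ has a perfect matching with probability $\pi_n\to1$ [12]. Such a matching is feasible for every $c$ and has weight at least $K\sum_iQ_i$. Also $Q_i'^2\le(W_i-\mu_i)^2$ and $\sum_i\mu_i\le Kn$. Hence
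$$\mathbb E\Big[\sum_iQ_i'^2-\sum_iQ_i^2\,\Big|\,Q\Big]\le-2(K\pi_n-\lambda)\sum_iQ_i+nM^2+K^2n^2.$$

For $n$ large, $K\pi_n>\lambda$. Summing over time bounds the limit superior of the time-averaged expectation of $\sum_iQ_i$, by the same finite number for every initial state. The time-averaged laws are therefore tight, and their limit points are stationary. Applying the same bound to $\min(\sum_iQ_i,N)$ and letting $N\to\infty$ shows that every stationary law has a finite mean.

For (1), let $\Delta=f(Q')-f(Q)$. Its positive part is at most $f(W)-f(Q)$, and so is integrable. The variable $\min(f(Q'),N)-\min(f(Q),N)$ has mean zero, and its positive and negative parts increase with $N$ to those of $\Delta$. Thus $\mathbb E\Delta=0$. ∎

## Appendix B: Proof of Lemma 2

Write $\sigma_i=W_i-Q_i'$ and $T=\sum_{i\in B}\sigma_i$. Equation (1) with $f(x)=\sum_i x_i$ gives $\mathbb E\sum_i\sigma_i=\lambda n$, so $\mathbb ET\ge\lambda n/2$.

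Next take $f(x)=\sum_i x_i^2$. Since $W_i^2-Q_i'^2\ge\sigma_i^2$,
$$2\lambda n\,\mathbb E\bar Q+nM^2\ge\mathbb E\sum_i\sigma_i^2\ge\frac{\mathbb ET^2}{m}\ge\frac{\lambda^2n^2}{4m}.$$
This is the first claim. For the second, $T\le\min(mw,Kn)$ gives
$$\frac{\lambda n}2\le\frac{\lambda n}4+Kn\,\mathbb P\Big(w>\frac{\lambda n}{4m}\Big),$$
and $\hat Q\ge w-M$. ∎

## Appendix C: Proof of Lemma 3

**Step 1: parameters.** Put $y=n/c$. Since $n/\ell=y/\log(ey)\ge\max(1,\sqrt y/2)$, for $C_0\ge3$ we have $k\ge C_0$, $y\le k^2$ and $\log(ey)\le3\log k$. Define
$$N=\frac{qkc}{2},\qquad d=\Big\lceil\frac{4n}{N}\Big\rceil,\qquad m=\Big\lceil\frac{N}{12d^2}\Big\rceil,\qquad v=\Big\lceil\frac mc\Big\rceil.$$
Then $d\le1+8y/(qk)\le1+24\log k/(qC_0)$. For $C_0$ large, this gives $d\le\log k$ and $q^{2d}\ge k^{-1/2}$. Moreover, $m\ge n/(3d^3)$ and $v\ge qk/(24d^2)$. So for $C_0$ and $n$ large,
$$q^{2d}m\ge3\log n,\qquad q^{2d}v\ge3\log(3ed^3)\ge3\max\big(1,\log(en/m)\big).\tag{2}$$

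**Step 2: channel properties.** Let $\mathcal E$ be the following event: for any $v$ queues and any $m$ disjoint intervals of a common length at most $2d$, one of the queues is full on one of the intervals. This event is vacuous if $m>n$. Otherwise, the union bound and (2) give
$$\mathbb P(\mathcal E^c)\le2d\,n^v(en/m)^m\exp(-q^{2d}vm)\le2de^{-m}\le\frac1{2n}.$$

Fix a set $H$ of $k$ heaviest queues, and let $H_j=\{i\in H:X_{ij}=K\}$. Call server $j$ *rich* if $|H_j|\ge qk/2$, and *poor* otherwise. By the Chernoff bound, the number $Z$ of poor servers satisfies $\mathbb EZ\le ne^{-qk/8}$.

**Step 3: the exchange.** Assume $\mathcal E$, and take an optimal allocation in which some light queue holds a server. Extending clusters over idle servers preserves feasibility and optimality, and takes nothing from the light queues. We may therefore assume that no server is idle.

Say that a queue *can release* one of its servers if it has at most $c$ clusters without that server. We claim that no light queue can release a rich server.

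Suppose that a light queue $i_0$ can release a rich server $j$. Moving $j$ to a member of $H_j$ would strictly increase the weight. Each member of $H_j$ must therefore have exactly $c$ clusters, so together they own at least $N$ clusters.

At most $n/d\le N/4$ clusters are longer than $d$. Hence at least $N/2-1$ clusters owned by $H_j$ have length at most $d$ and have a right neighbor of length at most $d$. Pair each with that neighbor. Number all clusters from left to right, and keep the pairs whose left member has the more common parity. For $n$ large, this leaves at least $N/5$ disjoint pairs.

In each pair, call the cluster with the heavier owner *major* and the other *minor*. If the weights are equal, the left cluster is minor. At least $N/(5d^2)\ge2m$ pairs share the same major length $a$ and minor length $b$. Keep $2m$ of them, and regard each as an interval of length $a+b$.

Draw an arc $P\to P'$, with loops allowed, if the major owner of $P$ is full on $P'$. Suppose that this digraph has no cycle, and order the pairs so that all arcs point forward. The last $m$ pairs have at least $v$ distinct major owners, none of which is full on any of the first $m$ pairs. This contradicts $\mathcal E$.

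So there is a directed cycle. For each of its arcs $P\to P'$, give all of $P'$ to the major owner of $P$. A queue gains one interval for each major cluster it loses, so the allocation remains feasible. The weight increases by at least
$$Kb\sum_{P\text{ on the cycle}}\big(V_{\mathrm{major}(P)}-V_{\mathrm{minor}(P)}\big).$$
Every term is nonnegative, so by optimality every term is zero. It follows that all minor owners on the cycle belong to $H_j$, and that the servers of $i_0$ were not touched.

Each minor owner on the cycle now has fewer than $c$ clusters. Moving $j$ to one of them is feasible and strictly increases the weight. This contradiction proves the claim.

**Step 4: conclusion.** The left end of a cluster can always be released, so every cluster of a light queue begins at a poor server. If $Z<c$, each light queue then has fewer than $c$ clusters and can release any of its servers. All its servers are therefore poor. Thus $\Lambda\le Z$ on $\mathcal E\cap\{Z<c\}$. By Markov's inequality and $n/c\le k^2$,
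$$\mathbb E\Lambda\le\mathbb EZ+\frac nc\,\mathbb EZ+\frac12\le n(1+k^2)e^{-qk/8}+\frac12.$$
Since $k\ge C_0$, this proves (a) for $C_0$ large. If $k\ge\sqrt n$, then $\mathbb P(\Lambda>0)\le\mathbb EZ+1/(2n)\le1/n$, which is (b). ∎

## Appendix D: Proof of Theorem 1

Put $V_i=W_i+(n+1-i)/(2Kn^2)$. The added terms contribute at most $1/2$ to the weight of any allocation, and the original weights are integers. A fixed-priority allocation therefore maximizes $\sum_iV_i\mu_i$.

Let $B$ consist of the $k=\lceil C_0n/\ell\rceil$ queues with the largest $V_i$. The $V_i$ are distinct, so all other queues are light. By Lemma 3(a), applied conditionally on $W$, their expected total service is at most $\lambda n/2$. Now apply Lemma 2, noting that $n/k\ge\ell/(C_0+1)$ and $\ell\ge\log n$. ∎

## Appendix E: Proof of Lemma 4

Let $g(y)=\log(1+y/k)$. For $x\in\mathbb Z$, let $h_x$ and $N_x$ count the queues with $Q_i=x$ and with $W_i=x$, respectively. Define
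$$\Phi(Q)=\sum_xg(h_x),\qquad m_x=\mathbb E[N_x\mid Q]=\sum_ap_ah_{x-a},$$
$$J_x=g(m_x)-\sum_ap_a\,g(h_{x-a}).$$
Then $0\le\Phi\le n/k$. By concavity $J_x\ge0$, and $\sum_xJ_x=\sum_xg(m_x)-\Phi(Q)$.

**Step 1: an upper bound on $\mathbb E\sum_xJ_x$.** Given $Q$, each $N_x$ is a sum of independent indicators, so its variance is at most $m_x$. We have $g''\ge-1/k^2$ and $\sum_xm_x=n\le k^2$. Taylor's formula therefore gives
$$\mathbb E[\Phi(W)-\Phi(Q)]\ge\mathbb E\sum_xJ_x-\frac12.$$

By Lemma 3(b), with probability at least $1-1/n$ no queue with $W_i<L$ is served. In that case the levels below $L$ lose no queues. The levels above $L$ contain fewer than $k$ queues in total, and contribute at most $1$ to $\Phi(W)$. The exceptional event contributes at most $1$ in expectation. Hence
$$\mathbb E[\Phi(W)-\Phi(Q')]\le\mathbb Eg(S)+2.$$
As $Q$ and $Q'$ have the same law,
$$\mathbb E\sum_xJ_x\le\mathbb Eg(S)+\frac52.\tag{3}$$

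**Step 2: a lower bound.** Given $Q$, Bernstein's inequality shows that $|N_x-m_x|\le m_x/2+k$ fails with probability at most $2e^{-k/5}$. At most $n(M+1)$ levels have $m_x>0$. So the inequality holds at all levels with probability at least $1-1/n$. Assume this event, and put $p_*=\min_ap_a$.

Since $N_{L+1}<k$, we have $m_{L+1}\le4k$. Therefore
$$h_x\le4k/p_*\qquad\text{for }L-M<x\le L+1.\tag{4}$$
Put $z=h_{L-M}$. Then $S\le2m_L+k\le2z+9k/p_*$, and so $g(S)\le g(z)+C$.

Consider $x=L-M+r$ with $1\le r\le M$. For $a<r$, (4) gives $g(h_{x-a})\le C$. For $a\ge r$, the bound $h_{x-a}\le m_x/p_*$ gives $g(h_{x-a})\le g(m_x)+C$. Taking $a=r$ shows in particular that $g(z)\le g(m_x)+C$. Consequently,
$$J_x\ge\mathbb P(A_1<r)\,g(m_x)-C\ge\mathbb P(A_1<r)\,g(S)-C.$$

Now sum over $r$, using $\sum_{r=1}^M\mathbb P(A_1<r)=M-\lambda$. On the exceptional event, use $J_x\ge0$ and $g(S)\le\log(1+n)$. We obtain
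$$\mathbb E\sum_xJ_x\ge(M-\lambda)\,\mathbb Eg(S)-C.$$
Together with (3), this gives $(M-1-\lambda)\mathbb Eg(S)\le C$. The coefficient is positive because $M-1\ge K>\lambda$. ∎

## Appendix F: Proof of Theorem 2

Take $k$, $L$ and $S$ as in Lemma 4. By Markov's inequality, there is a constant $R$ with $\mathbb P(k+S>Rk)\le\lambda/(4K)$. Let $B=\{i:W_i\ge L\}$ if $k+S\le Rk$, and let $B$ be empty otherwise. Then $|B|\le Rk$.

By Lemma 3(b), a queue outside $B$ is served with probability at most $\lambda/(4K)+1/n\le\lambda/(2K)$. The total service never exceeds $Kn$, so Lemma 2 applies with $m=Rk$. Finally, $n/k$ is at least a constant times $\min(\ell,\sqrt n)$, which tends to infinity. ∎

## Appendix G: Proof of Lemma 5

Hoeffding's inequality and a union bound give the following fact. For each $\epsilon>0$ there is $C(\epsilon)$ such that, with probability $1-o(1)$,
$$\Big|\sum_{j\in I}X_{ij}-\nu|I|\Big|\le\epsilon|I|\quad\text{for all }i\text{ and all intervals }I\text{ with }|I|\ge C(\epsilon)\log n.\tag{5}$$
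Assume (5) with $\epsilon=\delta K$. Choose an integer $h>\max(C(\delta K)/\beta,\ 2D/(\delta K))$, and put
$$s=uh,\qquad\theta=\delta/12,\qquad C_1=2/(q^{3h}\theta^2).$$
For $n$ large, $C(\delta K)\log n\le s\le n$.

**Step 1: a channel property.** Cut each interval $I$ with $s\le|I|\le3s$, in a fixed way, into $u$ nonempty blocks of length at most $3h$. Call $I$ and a $u$-element set $U\subseteq F$ *bad* if there are $\lceil\theta u\rceil$ members of $U$ and $\lceil\theta u\rceil$ blocks of $I$ such that none of these members is full on any of these blocks. The probability that some $(I,U)$ is bad is at most
$$n^2(4|F|)^u\exp(-q^{3h}\theta^2u^2)\le n^2e^{-u^2/C_1}=o(1).$$

Assume that none is bad. For any $(I,U)$, take a maximal matching of members of $U$ to blocks on which they are full. It misses fewer than $\theta u$ blocks, and so covers at least $(1-3\theta)|I|$ servers.

**Step 2: an interval of low weight.** Take a MaxWeight allocation in an inefficient timeslot. Divide the band into *cells*, namely the clusters and the individual idle servers. We claim that some interval $I$ begins at the left end of a cell, has $s\le|I|\le3s$, and carries weight at most $(1-\delta)Kw|I|$.

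If some cell has length at least $s$, take its first $s$ servers. The bound follows from (5), because $\nu+\delta K\le(1-\delta)K$.

Otherwise, group consecutive cells greedily into intervals with lengths in $[s,2s)$, and attach any remainder to the last interval. These intervals partition the band. Since the timeslot is inefficient, one of them satisfies the bound.

**Step 3: an improvement.** Suppose that a set $U$ of $u$ members of $F$ all have $\mu_i<D$. Free all their servers, at a loss of at most $wDu$. Then free $I$. This splits no cluster, because $I$ begins at the left end of a cell. Finally, allocate blocks of $I$ to $U$ using the matching from Step 1.

The result is feasible, and the new blocks carry weight at least
$$(1-\delta/4)(1-3\theta)Kw|I|\ge(1-\delta/2)Kw|I|.$$
The net gain is at least $wu(\delta Kh/2-D)>0$, a contradiction. ∎

## Appendix H: Proof of Lemma 6

Let $F=\{i:W_i>(1-\eta)w\}$, and fix $i_*$ with $W_{i_*}=w$. Let $Y$ be a best allocation among those that give nothing to $F$, chosen using only the channels of queues outside $F$.

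Deleting $F$ from a MaxWeight allocation shows that the maximum weight exceeds the weight of $Y$ by at most $w\sum_{i\in F}\mu_i$. It thus suffices to improve $Y$ by $\gamma_1w\log n$. Define the cells of $Y$ as in Appendix G, and assume (5) with $\epsilon=\eta\nu/4$.

If some cell has length at least $\sqrt n$, give it to $i_*$. The gain is at least
$$w\sqrt n\,\big[(\nu-\epsilon)-(1-\eta)(\nu+\epsilon)\big]\ge w\sqrt n\,\eta\nu/2.$$

Otherwise, put $d=\lfloor\log n/(4\log(1/q))\rfloor$. Greedily choose at least $\sqrt n/3$ disjoint intervals of length $d$, each beginning at the left end of a cell. These intervals do not depend on the channel of $i_*$. That queue is full on each of them independently, with probability at least $n^{-1/4}$. So it is full on one of them with probability at least $1-\exp(-n^{1/4}/3)$. Giving it that interval splits no cluster and gains at least $\eta Kwd$. ∎

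## Appendix I: Proof of Lemma 7

Let $f_m(x)$ be the sum of the $m$ largest values of $x_i^2$, and let $\Delta_m=f_m(W)-f_m(Q')\ge0$. Since $W_i^2-Q_i^2\le2Mw$, equation (1) gives
$$\mathbb E\Delta_m\le2Mm\,\mathbb Ew.\tag{6}$$

Put $\eta=\delta/16$ and $\gamma_2=\min(\gamma_1,\eta)$, with $\gamma_1$ from Lemma 6. Choose $D$ and $\beta$ so that $16M/D\le\epsilon/3$ and $9M\beta/\gamma_2\le\epsilon/3$. With $C_1$ from Lemma 5, define
$$u_1=\lceil\max(\beta,C_1)\log(4n)\rceil,\qquad u_2=\lceil\beta\log n\rceil,$$
$$F_r=\{i:W_i>(1-r\eta)w\},\qquad 1\le r\le4.$$

Timeslots with $w<\log n$ contribute at most $\log n$ to the expectation in the lemma. We divide the other inefficient timeslots into three cases according to $W$. In each case we apply Lemma 5 or Lemma 6 conditionally on $W$. Their exceptional events contribute $o(1)\mathbb Ew$ in total, and are excluded below.

**Case 1: $|F_3|\ge2u_1$.** Apply Lemma 5 with $(F,u)=(F_4,u_1)$. Put $m=2u$, and let $z$ be the $m$-th largest $W_i$, so that $z\ge w/2$.

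For $n$ large, $\eta w\ge D$. A queue outside $F$ then has $W_i\le z-D$, and hence $Q_i'^2\le z^2-wD/2$. All but at most $u$ queues in $F$ have $\mu_i\ge D$, and hence $Q_i'^2\le W_i^2-wD/2$. So every set $B$ of $m$ queues satisfies
$$\sum_{i\in B}Q_i'^2\le\sum_{i\in B\cap F}W_i^2+|B\setminus F|\,z^2-(m-u)\frac{wD}2\le f_m(W)-\frac{mwD}4.$$
Thus $\Delta_m\ge mwD/4$. By (6), this case contributes at most $(8M/D)\mathbb Ew$.

**Case 2: $|F_3|<2u_1$ and $|F_2|\ge2u_2$.** Now $\log(4|F_3|)=O(\log\log n)$, so Lemma 5 applies with $(F,u)=(F_3,u_2)$. The $2u_2$ longest queues lie in $F_2$, and each exceeds every queue outside $F$ by at least $\eta w$. The calculation of Case 1 again gives a contribution of at most $(8M/D)\mathbb Ew$.

**Case 3: $|F_3|<2u_1$ and $|F_2|<2u_2$.** Put $m=2u_2$. Reduce each $W_i$ with $i\in F_1$ by $x_i=\min(\mu_i,\eta w)$. The resulting vector dominates $Q'$. The reduced entries remain above $(1-2\eta)w$, so the same $m$ indices remain the largest. By Lemma 6,
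$$\Delta_m\ge\frac w2\sum_{i\in F_1}x_i\ge\frac w2\min(\gamma_1\log n,\ \eta w)\ge\frac{\gamma_2}2\,w\log n.$$
By (6), this case contributes at most $4Mm\,\mathbb Ew/(\gamma_2\log n)\le(9M\beta/\gamma_2)\mathbb Ew$.

The contributions sum to at most $(2\epsilon/3+o(1))\mathbb Ew+\log n$. ∎

## Appendix J: Proof of Theorem 3

Let $\nu_1=(K+\nu)/2$ and $\kappa=K/(K-\nu_1)$. Choose $\delta,\epsilon>0$ small enough that $\delta$ is admissible in Definition 2 and
$$(1-\kappa\delta)(1-2\epsilon)K>\lambda.\tag{7}$$

**Step 1: large holdings have a low rate.** A set of at most $c$ clusters is determined by its left ends and its right ends. There are therefore at most $(\sum_{j\le c}\binom nj)^2\le e^{2\ell}$ such sets. There are $n\le e^\ell$ queues.

By Hoeffding's inequality and the union bound, there is a constant $C_2$ for which the following event $\mathcal G$ has probability at least $1-1/n$. Every queue has average rate at most $\nu_1$ on every such set of at least $C_2\ell$ servers. The event $\mathcal G$ is independent of $W$.

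**Step 2: efficient timeslots.** Assume $\mathcal G$ and that the timeslot is efficient, with $w>0$. Call a queue *large* if it holds at least $C_2\ell$ servers, and *small* otherwise. If the large queues hold $b$ servers in total, then
$$(1-\delta)Knw\le w\big(\nu_1b+K(n-b)\big),$$
so $b\le\kappa\delta n$. It follows that
$$\sum_{i\text{ small}}W_i\mu_i\ge(1-\delta)Knw-\nu_1bw\ge(1-\kappa\delta)Knw.$$
Also $\sum_{i\text{ small}}\mu_i^2\le C_2K^2n\ell$. For every queue, $W_i^2-Q_i'^2\ge\max(0,\,2W_i\mu_i-\mu_i^2)$. Hence
$$\sum_i(W_i^2-Q_i'^2)\ge2(1-\kappa\delta)Knw-C_2K^2n\ell.\tag{8}$$

**Step 3: stationarity.** The left side of (8) is nonnegative in every timeslot. By (1), its expectation is at most $2\lambda n\,\mathbb Ew+nM^2$. By Lemma 7, the expectation of $w$ restricted to efficient timeslots in $\mathcal G$ is at least $(1-2\epsilon)\mathbb Ew-\log n$ for $n$ large. Therefore
$$2(1-\kappa\delta)K\big[(1-2\epsilon)\mathbb Ew-\log n\big]-C_2K^2\ell\le2\lambda\,\mathbb Ew+M^2.$$
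Since $\mathbb Ew<\infty$ and $\ell\ge\log(en)$, inequality (7) gives $\mathbb E\hat Q\le\mathbb Ew\le C\ell$. ∎
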